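# Coverage of Conformal ROC Confidence Bands: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Yang and Song (2024) build a band around an ROC curve by shifting the fitted logits by two quantiles of the calibration scores. Their main result, Theorem 3.2, asserts that the band covers the oracle curve at a random jump point with limiting probability at least $1-\alpha$. This assertion is false, so it cannot be proved as stated: under all of its hypotheses the coverage can be arbitrarily close to zero. This article proves the same conclusion, at the same level, once each quantile is replaced by the mean of the scores beyond it. Ties among the oracle probabilities must be absent or broken at random. The proof uses sorting and Markov's inequality and needs no moment assumption. The counterexample also shows that neither tail mean can be moved inward.

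## 1. Introduction

An ROC curve records the true and false positive rates of a classifier as its threshold varies. Zheng, Yang and Song (2024), called ZYS below, ask how far these rates are from the *oracle* rates that the true class probabilities would give on the same test set. They use split conformal prediction (Vovk et al., 2005; Lei et al., 2018) to form an interval for each test point's probability, and then count the interval endpoints above each threshold. Their Theorem 3.2 claims that the resulting band covers the oracle rate at a random jump point at level $1-\alpha$, and that it contains the classifier's own curve. Wu et al. (2025) state an analogue for graph classification, and Zheng, Yang and Song (2025) compare conformal and bootstrap bands. The present article concerns only the iid theorem of the 2024 paper.

The proof of the first claim, in Section 4.4 of ZYS, bounds a quantile of a sum by the sum of the quantiles. Quantiles do not have this property, whereas upper tail means do (Artzner et al., 1999; Embrechts and Wang, 2015). The same distinction decides whether the band is valid.

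The tools used here are classical. Sorting two lists reduces any convex cost of their differences (Lorentz, 1953; Cambanis et al., 1976). Convex domination bounds a quantile by a tail mean (Blackwell and Dubins, 1963; Meilijson and Nádas, 1979). The formula used for the tail mean is that of Rockafellar and Uryasev (2000). Adding the miscoverage rate to an aggregate of prediction intervals, as in Theorem 3.3(ii) below, appears in Csillag et al. (2025) for means and in Li and Engelhard (2026) for the AUC. What is needed from these works is proved below. Beyond textbook probability, the only result quoted is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

The article makes three contributions. First, it gives a short proof of both claims for a band built from tail means. Second, it disproves the first claim for the ZYS band and shows that the correction is sharp. Third, it proves several statements that remain true for the ZYS band, including the second claim.

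Section 2 fixes notation and treats a single test point. Section 3 states the results and Section 4 proves them. Section 5 gives closed-form examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Problem setup and notations

The observed data $\mathcal D_{obs}$ are $n$ iid pairs $(x,y)$ with $P(y=1\mid x)=\pi(x)$. They are split at random into a training set $\mathcal D_{tr}$ and a calibration set $\mathcal D_{ca}$, each of size proportional to $n$. The training set yields an arbitrary classifier $p_n$ and an estimator $\tilde\pi$ of $\pi$, for example
$$\tilde\pi(x)=\frac{\sum_{(x',y')\in\mathcal D_{tr}}y'K_h(x',x)}{\sum_{(x',y')\in\mathcal D_{tr}}K_h(x',x)}.\tag{1}$$
Write $L_\pi,L_p,L_{\tilde\pi}$ for the logits of $\pi,p_n,\tilde\pi$, all taken to be finite.

Fix $\alpha\in(0,1)$ and a class $k\in\{0,1\}$. Condition throughout on the test labels, and number the test points of class $k$ as $1,\dots,m$. Put
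$$U_j=L_\pi(x_j),\qquad V_j=L_p(x_j),\qquad R_j=U_j-V_j .$$
At the threshold $t=\operatorname{logit}\lambda$, the oracle rate and the classifier's rate are
$$T^o(t)=\tfrac1m\#\{j:U_j\ge t\},\qquad T(t)=\tfrac1m\#\{j:V_j\ge t\}.$$
These are true positive rates if $k=1$ and false positive rates if $k=0$. ZYS define $T^o$ with $\ge$ but use $>$ in their proof. The results below hold for either choice.

Let $F$ be the distribution function of $L_\pi(x)-L_p(x)$ given $y=k$ and $\mathcal D_{tr}$. It may vary with $n$. The assumptions of ZYS are as follows.

- **(A1)** The test data are iid from the same population as $\mathcal D_{obs}$ and independent of it.
- **(A2′)** $F$ is Lipschitz with a constant $C$.
- **(A3′)** For some $\delta_n\to0$, we have $\varepsilon_n:=P(|L_{\tilde\pi}(x)-L_\pi(x)|>\delta_n\mid y=k,\mathcal D_{tr})\to0$.

Their Theorem 3.2 refers to the assumptions of a "Theorem 2.2", which does not exist; the list above is that of their Theorem 3.1. The assumptions are read as holding almost surely. If (A3′) holds only in probability, the unconditional coverage bounds below still follow by passing to subsequences.

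Two further conditions are used where stated.

- **(N)** Given $y=k$, the law of $\pi(x)$ has no atoms.
- **(S)** Almost surely, $\alpha/2<\liminf_n F(0)\le\limsup_nF(0)<1-\alpha/2$.

ZYS use (N) implicitly when they treat the rank of a random test point as uniform. Condition (S) makes precise their sign condition $F^{-1}(\alpha/2)<0<F^{-1}(1-\alpha/2)$. Their proof treats $F$ as fixed, with positive density at these two quantiles, and the sign condition then implies (S).

Limits are taken as $n\to\infty$ with $m$ fixed unless stated otherwise. The symbols $P_n$ and $E_n$ denote probability and expectation given $\mathcal D_{obs}$, and $z_+=\max(z,0)$.

### 2.2. Prediction interval for a single test point

The $N$ calibration points of class $k$ have scores $\tilde R_i=L_{\tilde\pi}(x_i)-L_p(x_i)$. Let $G$ be their empirical distribution function, and put
$$\rho_n=\sup_t|G(t)-F(t)|.$$
As in ZYS, let $a$ and $b$ be the order statistics of the scores with indices $\lfloor\alpha(N+1)/2\rfloor-1$ and $\lfloor(1-\alpha/2)(N+1)\rfloor$. The prediction interval for $U_j$ is $[V_j+a,V_j+b]$.

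**Proposition 2.1.** *Under (A1), (A2′) and (A3′), almost surely*
$$\rho_n\to0,\qquad F(a)\to\alpha/2,\qquad F(b)\to1-\alpha/2 .$$
*In particular, $P_n(U_j\in[V_j+a,V_j+b])=F(b)-F(a)\to1-\alpha$.*

The individual intervals are therefore asymptotically valid. The difficulty lies in combining them.

## 3. Methodology

For offsets $c\le d$, define the band
$$B_{c,d}(t)=\Big[\tfrac1m\#\{j:V_j+c>t\},\ \tfrac1m\#\{j:V_j+d>t\}\Big].$$
The ZYS band is $B_{a,b}$. Let $s$ be uniform on $\{1,\dots,m\}$ and independent of the data. In this notation, their Theorem 3.2 makes two claims.

- **Claim I.** $\lim_n P\big(T^o(U_s)\in B_{a,b}(U_s)\big)\ge1-\alpha$.
- **Claim II.** Under the sign condition, $T(t)\in B_{a,b}(t)$ almost surely for each $t$. As in their proof, this is a statement about large $n$.

### 3.1. Bands from tail means

**Algorithm 1.**

1. Compute the scores $\tilde R_i$ and their quantiles $a,b$ as in Section 2.2.
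2. Set
$$a^*=a-\frac{2}{\alpha N}\sum_{i=1}^N(a-\tilde R_i)_+,\qquad b^*=b+\frac{2}{\alpha N}\sum_{i=1}^N(\tilde R_i-b)_+ .$$
3. Return $B_{a^*,b^*}$.

Up to rounding, $a^*$ and $b^*$ are the means of the lowest and highest $\alpha N/2$ scores. Step 2 is the only change to the ZYS algorithm.

**Theorem 3.1.** *Assume (A1), (A2′) and (A3′).*

*(i) Under (N), almost surely for all large $n$ and every $m\ge1$,*
$$P_n\big(T^o(U_s)\in B_{a^*,b^*}(U_s)\big)\ge1-\alpha-2m\rho_n .$$
*Consequently $\liminf_nP\big(T^o(U_s)\in B_{a^*,b^*}(U_s)\big)\ge1-\alpha$.*

*(ii) Under (S), almost surely for all large $n$,*
$$T(t)\in B_{a,b}(t)\subseteq B_{a^*,b^*}(t)\quad\text{for all }t.$$

Without (N), the proof of (i) applies unchanged if ties among the $U_j$ are broken at random and $T^o(U_s)$ is read as the resulting rank of $U_s$ from the top, divided by $m$. Section 5.1 shows that some such provision is necessary.

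### 3.2. Failure of narrower bands

Call a distribution function $F$ *regular* if it has a bounded density that is positive on a subinterval of $[-1,1]$ and zero elsewhere. For $0<\beta\le1$, its tail means are
$$\mu_-(\beta)=\frac1\beta\int_0^\beta F^{-1}(z)\,dz,\qquad \mu_+(\beta)=\frac1\beta\int_{1-\beta}^1F^{-1}(z)\,dz .$$
Call a model *admissible* if $\tilde\pi$ has the form (1) and (A1), (A2′), (A3′) and (N) hold in both classes.

**Theorem 3.2.** *Fix a class $k$, a regular $F$, a number $\eta>0$, and $\beta_-,\beta_+\ge0$ with $\beta_-+\beta_+\le1$. There is an admissible model whose class-$k$ score distribution is $F$ for every $n$, with the following property. Suppose offsets $c_n\le d_n$ converge almost surely to constants*
$$c>\mu_-(\beta_-),\qquad d<\mu_+(\beta_+),$$
*where a condition with $\beta_\pm=0$ is omitted. Then, for every sufficiently large $m$,*
$$\limsup_nP\big(T^o(U_s)\in B_{c_n,d_n}(U_s)\big)\le1-\beta_--\beta_++\eta .$$

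**Corollary 3.1.** *Let $\alpha\in(0,1)$ and $k\in\{0,1\}$.*

*(i) Claim I is false. For every $\eta>0$ there is an admissible model satisfying (S) in which, for all large $m$,*
$$\limsup_nP\big(T^o(U_s)\in B_{a,b}(U_s)\big)\le\eta .$$

*(ii) Let $F$ be regular and let $[c,d]$ be a proper subinterval of $[\mu_-(\alpha/2),\mu_+(\alpha/2)]$. There is an admissible model with score distribution $F$ in which offsets converging to $c,d$ have coverage with $\limsup_n$ below $1-\alpha$, for all large $m$. In this model $(a^*,b^*)\to(\mu_-(\alpha/2),\mu_+(\alpha/2))$ almost surely.*

Thus, among rules whose limiting offsets depend only on the score distribution, neither offset of Algorithm 1 can be moved inward.

### 3.3. Guarantees for the quantile band

Theorem 3.1(ii) establishes Claim II for the ZYS band. The following weaker forms of Claim I also hold.

**Theorem 3.3.** *Assume (A1), (A2′) and (A3′).*

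*(i) We have $\liminf_nP\big(T^o(t)\in B_{a,b}(t)\text{ for all }t\big)\ge(1-\alpha)^m$. Hence running the ZYS algorithm with $\alpha/m$ in place of $\alpha$ gives limiting coverage at least $1-\alpha$, simultaneously in $t$.*

*(ii) If $m\to\infty$ with $n$, then for every $\eta>0$,*
$$P\Big(\sup_t\operatorname{dist}\big(T^o(t),B_{a,b}(t)\big)\le\alpha/2+\eta\Big)\to1 .$$

*(iii) If (N) holds and $p_n(x)$ is a nondecreasing function of $\pi(x)$, then Claim I holds, with $\liminf$ for $\lim$.*

## 4. Proof of the theorems

### 4.1. Proof of Proposition 2.1

The DKW inequality (Massart, 1990) states that the empirical distribution function $\hat H$ of $N$ iid draws from $H$ satisfies
$$P\big(\sup|\hat H-H|>z\big)\le2e^{-2Nz^2}\quad\text{for all }z>0.$$

Given $\mathcal D_{tr}$ and the calibration labels, the scores $\tilde R_i$ are iid with some distribution function $\tilde F$. By the definition of $\varepsilon_n$,
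$$F(t-\delta_n)-\varepsilon_n\le\tilde F(t)\le F(t+\delta_n)+\varepsilon_n .$$
Apply DKW with $z=\sqrt{(\log n)/N}$ and the Borel–Cantelli lemma. Almost surely $N$ is of order $n$, and for large $n$
$$\rho_n\le C\delta_n+\varepsilon_n+\sqrt{(\log n)/N}\to0 .$$
If $q$ is the $\ell$th smallest score, then $G(q-)\le\ell/N\le G(q)$. Since $F$ is continuous, $|F(q)-\ell/N|\le\rho_n$. Take $q=a$ and $q=b$. ∎

### 4.2. Proof of Theorem 3.1

Condition on $\mathcal D_{obs}$. By Proposition 2.1, for large $n$ we have $\rho_n<1$, $G(a-)>0$ and $G(b)<1$. Hence $a^*<a$ and $b^*>b$.

*Step 1: coverage follows from a bound on a sorted difference.* Sort the two lists separately, as $U_{[1]}\ge\dots\ge U_{[m]}$ and $V_{[1]}\ge\dots\ge V_{[m]}$. Put $D_i=U_{[i]}-V_{[i]}$. The rank $r$ of $U_s$ is uniform and independent of the data, and $T^o(U_s)=r/m$.

If $a^*<D_r<b^*$, then $V_{[r]}+a^*<U_s<V_{[r]}+b^*$. So at most $r-1$ of the numbers $V_j+a^*$ exceed $U_s$, and at least $r$ of the numbers $V_j+b^*$ do. The band therefore contains the whole jump $[(r-1)/m,\,r/m]$.

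*Step 2: sorting reduces the total excess over $b$.* For each $t$, the sets $\{i:U_{[i]}>t\}$ and $\{i:V_{[i]}+b>t\}$ are initial segments of $\{1,\dots,m\}$. Thus
$$\begin{aligned}\#\{i:V_{[i]}+b\le t<U_{[i]}\}&=\big(\#\{j:U_j>t\}-\#\{j:V_j+b>t\}\big)_+\\&\le\#\{j:V_j+b\le t<U_j\}.\end{aligned}$$
Integrating over $t$ gives
$$\sum_i(D_i-b)_+\le\sum_j(R_j-b)_+ .\tag{2}$$

*Step 3: Markov's inequality.* Since $F$ is continuous and $G$ is not, $\rho_n>0$. Choose $M$ with $F(M)=1-\rho_n$. Then
$$P_n(t<R_j\le M)=(1-\rho_n-F(t))_+\le1-G(t).$$
Integrating over $t>b$ gives
$$E_n\big[(R_j-b)_+\mathbf 1(R_j\le M)\big]\le\frac1N\sum_i(\tilde R_i-b)_+=\frac\alpha2(b^*-b).\tag{3}$$
The event $A=\{\max_jR_j\le M\}$ fails with probability at most $m\rho_n$. By (2) and (3),
$$P_n(D_r\ge b^*)\le m\rho_n+\frac{E_n\big[\mathbf 1_A\sum_i(D_i-b)_+\big]}{m(b^*-b)}\le m\rho_n+\frac\alpha2 .$$
Negating all logits leaves $\rho_n$ unchanged and gives the same bound for $P_n(D_r\le a^*)$. With Step 1, this proves the conditional bound in (i). Fatou's lemma gives the unconditional one.

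For (ii), Proposition 2.1 and (S) give $F(a)<F(0)<F(b)$ for large $n$, so $a<0<b$. Then
$$\mathbf 1(V_j+a>t)\le\mathbf 1(V_j\ge t)\le\mathbf 1(V_j+b>t).$$
Average over $j$. The inclusion of the bands follows from $a^*\le a\le b\le b^*$. ∎

### 4.3. Proof of Theorem 3.2

The construction gives each tail of $F$ its own range of thresholds. Within that range, the expected gap between a band edge and the oracle depends only on the mean of the tail.

*The model.* Fix $w>\max(4,8/\eta)$. Let $R\sim F$ and $\xi\sim\mathrm{Unif}[0,w]$ be independent. Define
$$g(R)=\mathbf 1\{F(R)>1-\beta_+\}-\mathbf 1\{F(R)<\beta_-\},\qquad U=\xi+w\,g(R),\qquad V=U-R,$$
and let $\nu$ be the law of $(U,V)$. For $x=(u,v)$, set
$$\pi(x)=\operatorname{expit}(u),\qquad p_n(x)=\operatorname{expit}(v).$$
Give $x$ the law proportional to $\nu(dx)/\pi(x)$ if $k=1$, and to $\nu(dx)/(1-\pi(x))$ if $k=0$. By Bayes' rule, $x$ has law $\nu$ given $y=k$. Draw all data independently from this population.

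*The assumptions.* Since $u\in[-w,2w]$, the marginal law and both class-conditional laws of $x$ have densities with respect to $\nu$ that are bounded above and away from zero. This gives (A2′) and (N) in both classes.

In (1), take $K_h(x',x)=\mathbf 1(|u'-u|\le h)$ with $h=n^{-1/4}$. The support of $u$ is a union of intervals of length $w$, on which its density is bounded below. So every window $J=[u-h,u+h]$ centred in the support has probability at least a positive constant times $h$.

Apply DKW and Borel–Cantelli to the real variable $u'+4wy'$, which places the two labels in disjoint ranges. Almost surely, the training frequencies of $\{u'\in J,\,y'=1\}$ and $\{u'\in J\}$ are within $O(\sqrt{(\log n)/n})$ of their probabilities, uniformly in $J$. The ratio of these probabilities is an average of $\pi$ over the window, so it is within $h$ of $\pi(x)$. Hence, on the support,
$$\sup|\tilde\pi-\pi|=O\big(n^{-1/4}\sqrt{\log n}\big).$$
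As $\pi$ is bounded away from $0$ and $1$, (A3′) holds with $\delta_n=n^{-1/5}$ and with $\varepsilon_n=0$ for large $n$. Almost surely, (1) is undefined or equal to $0$ or $1$ on the support for only finitely many $n$; set $\tilde\pi=1/2$ in those cases.

*The band misses.* Suppose $\beta_+>0$, and choose $d'\in[-1,1]$ with $d<d'<\mu_+(\beta_+)$. Let $t\in[w+2,2w-2]$. Note that $V+d'=U-(R-d')$ and $|R-d'|\le2$.

If $g(R)\le0$, neither $U$ nor $V+d'$ exceeds $t$. Given $R$ with $g(R)=1$, the variable $U$ is uniform on $[w,2w]$, and this interval contains both $t$ and $t+R-d'$. Therefore
$$P(U>t)-P(V+d'>t)=\frac{E[(R-d')\mathbf 1\{g(R)=1\}]}{w}=\frac{\beta_+(\mu_+(\beta_+)-d')}{w}=:\Delta>0 .$$
Given $s$ and $U_s=t$, the sum
$$Z=\sum_{j\ne s}\big[\mathbf 1(U_j>t)-\mathbf 1(V_j+d'>t)\big]$$
has mean $(m-1)\Delta$ and variance at most $m-1$. By Chebyshev's inequality, $Z\ge2$ with probability tending to one as $m\to\infty$, uniformly in $t$ and $n$.

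When $Z\ge2$ and $d_n\le d'$, we have $\#\{j:V_j+d_n>t\}<\#\{j:U_j>t\}$. The band then lies strictly below the oracle rate. Moreover,
$$P(U_s\in[w+2,2w-2])=\beta_+(1-4/w),\qquad P(d_n\le d')\to1.$$

If $\beta_->0$, choose $c'\in[-1,1]$ with $\mu_-(\beta_-)<c'<c$. For $t\in[-w+2,-2]$, the same calculation gives
$$P(V+c'>t)-P(U>t)=\frac{\beta_-(c'-\mu_-(\beta_-))}{w}>0 .$$
The same Chebyshev argument puts the band strictly above the oracle rate when $c_n\ge c'$. This range contains $U_s$ with probability $\beta_-(1-4/w)$.

The two ranges are disjoint. So the $\limsup_n$ of the coverage is at most $1-(\beta_-+\beta_+)(1-4/w)+o(1)$ as $m\to\infty$. Since $4/w<\eta/2$, the theorem follows. ∎

### 4.4. Proof of Corollary 3.1

For a fixed regular $F$, Proposition 2.1 gives $a\to F^{-1}(\alpha/2)$ and $b\to q:=F^{-1}(1-\alpha/2)$ almost surely.

(i) Put $\theta=\alpha/5$. Let $F$ be the mixture of the uniform laws on $[-\theta,0]$, $[0,\theta]$ and $[0,1]$, with weights $1/2$, $(1-\alpha)/2$ and $\alpha/2$. Then $F$ is regular, and $F(0)=1/2$ gives (S). Since $F(\theta)>1-\alpha/2$,
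$$q<\theta<\frac{\alpha(1-\theta)}4=\int z\,dF(z)=\mu_+(1).$$
Apply Theorem 3.2 with $\beta_+=1$ and $\beta_-=0$.

(ii) Suppose $d<\mu_+(\alpha/2)$; the other case is symmetric. By continuity, $d<\mu_+(\beta_+)$ for some $\beta_+\in(\alpha/2,1/2)$. Choose $\beta_-\in(0,\alpha/2)$ with $\beta_-+\beta_+>\alpha$. Since $\mu_-$ is strictly increasing, $\mu_-(\beta_-)<\mu_-(\alpha/2)\le c$. Apply Theorem 3.2 with $\eta<\beta_-+\beta_+-\alpha$.

In that model all scores eventually lie in $[-2,2]$. Hence
$$b^*=b+\frac2\alpha\int_b^2(1-G)\ \longrightarrow\ q+\frac2\alpha\int_q^2(1-F)=\mu_+(\alpha/2),$$
and likewise $a^*\to\mu_-(\alpha/2)$. ∎

### 4.5. Proof of Theorem 3.3

For every $j$ and $t$,
$$\mathbf 1(V_j+a>t)-\mathbf 1(R_j<a)\le\mathbf 1(U_j\ge t)\le\mathbf 1(V_j+b>t)+\mathbf 1(R_j\ge b).$$
Averaging over $j$ gives
$$\sup_t\operatorname{dist}\big(T^o(t),B_{a,b}(t)\big)\le\max\Big(\tfrac1m\#\{j:R_j<a\},\ \tfrac1m\#\{j:R_j\ge b\}\Big).$$
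Given $\mathcal D_{obs}$, the right side is zero with probability $(F(b)-F(a))^m\to(1-\alpha)^m$. Together with $(1-\alpha/m)^m\ge1-\alpha$, this proves (i).

Each of the two proportions has conditional mean tending to $\alpha/2$ and conditional variance at most $1/(4m)$. Chebyshev's inequality proves (ii).

In (iii), one permutation sorts both lists, so $D_r=R_s$. By Step 1 of Section 4.2, applied with offsets $a,b$, the conditional coverage is at least $P_n(a<R_s<b)\to1-\alpha$. ∎

## 5. Examples

### 5.1. Tied oracle probabilities

Let $x\sim\mathrm{Unif}[-1,1]$, $\pi\equiv1/2$ and $p_n(x)=\operatorname{expit}(-x)$. Let $\tilde\pi$ be the mean of the training labels, which is (1) with a constant kernel. Then (A1), (A2′), (A3′) and (S) hold, with $\delta_n=n^{-1/3}$, but (N) fails.

Here $U_j=0$ and $R_j=x_j$, so $T^o(U_s)=1$. The band $B_{c,d}$ covers this value exactly when every $R_j<d$. The ZYS band therefore has limiting coverage $(1-\alpha/2)^m$. For $\alpha=0.05$ this is about $0.927$ at $m=3$ and $0.080$ at $m=100$.

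The example shows that a level of order $1/m$ is needed in Theorem 3.3(i). It also shows that Theorem 3.1(i) needs (N) or tie-breaking, because $b^*\to1-\alpha/2<1$.

Finally, it exhibits the faulty step in ZYS, which is the inequality
$$q_{\alpha/2}(\{V_j\})+q_{\alpha/2}(\{R_j\})\ge q_{\alpha/2}(\{V_j+R_j\})$$
for sample quantiles. As $m\to\infty$, the left side tends to $-2(1-\alpha)$, while the right side is $0$.

### 5.2. Size of the correction

For scores uniform on $[-1,1]$, we have $\mu_\pm(\beta)=\pm(1-\beta)$. At $\alpha=0.05$ the population quantiles are $\pm0.95$ and the tail means are $\pm0.975$. Even this small difference matters. Theorem 3.2, with $\beta_\pm$ just below $0.05$, gives models in which the error rate of the quantile band exceeds any number below $0.10$.

For centred normal scores with standard deviation $\sigma$, the population offsets change from $\pm1.96\sigma$ to $\pm2.34\sigma$. This is a widening of about 19% on the logit scale.

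## 6. Conclusion

Valid intervals for individual class probabilities need not combine into a valid ROC band. The individual intervals control the paired differences $U_j-V_j$, while the band depends on the sorted differences $U_{[i]}-V_{[i]}$. Sorting can push a quantile of the differences outward, but by (2) it cannot increase their total excess over a fixed level. This is why the oracle coverage claim of ZYS fails with quantiles and holds with tail means. Their locally calibrated bands for non-iid test data are not treated here.
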